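# How Many Rankings Does Candidate Generation Need? Score-Based Content Promotion with the Diffusion Effect

Claude

*Autonomous unpublished manuscript*

**Problem Definition:** Lin et al. (2024) select $K$ content pieces and divide a promotion budget among them by optimizing over the whole corpus. Platforms usually retrieve candidates from a few ranked lists instead. We ask what fraction of the optimal lift in adoptions survives when the optimizer sees only the top $K$ pieces of $r$ lists, each sorted by a deterministic score of individual pieces. **Methodology:** We summarize each piece by a concave response curve and use the dual prices of the retrieved set to bound the curves that were missed. **Results:** Suppose that scores do not depend on the budget, and that responses are linear below one impression and flat above $M$ impressions. The best worst-case fraction then lies between $\frac{K}{K+1}\rho_r(M)$ and $\rho_r(M)$, where

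$$\rho_r(M)=\frac{1}{\cosh\left(\frac1r\operatorname{arccosh}\sqrt M\right)}.$$

This determines it exactly as $K\to\infty$, for every $r$ and $M>1$. If scores may use the budget, no range assumption is needed, and the optimal loss as $K\to\infty$ is of order $1/r^2$. For content with no initial adopters, planned over $L$ periods without time decay, the best budget-blind fraction is $L^{-1/(2r)}$ up to absolute constants. **Managerial Implications:** For large candidate pools, a few explicit scores recover most of the value of joint optimization. In the budget-blind worst case, deeper lists and scores fitted to the corpus cannot replace additional lists.

## 1. Introduction

Large platforms promote content in two stages. Retrieval reduces an enormous corpus to a shortlist, and a more expensive procedure allocates exposure within it (Covington et al. 2016). Retrieval commonly merges several ranked lists, called channels (Huang et al. 2024).

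Lin et al. (2024) argue that the stages should be solved together. Their candidate generation and promotion optimization (CGPO) problem does so under a promotion Bass diffusion model (P-BDM). They also test three rules that each sort the corpus by one score: attractiveness, timeliness, and recent adoptions. The first two do well in their simulations. The following examples show why one score can nevertheless fail.

**Example 1 (Different remaining audiences).** In a single period, one piece has 100 potential viewers and click probability 0.5. Another has a million potential viewers and click probability 0.005. With 100 impressions, the first is 100 times better. With a million impressions, the second is 100 times better.

**Example 2 (Different diffusion speeds).** A new upload that spreads quickly rewards early impressions far more than late ones. One that spreads slowly rewards them almost evenly. The first can be better under a small budget and the second under a large one, although both face the same market.

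These examples lead to our question.

> *How much of the value of joint optimization can $r$ rankings preserve, and which rankings should they be?*

### 1.1. Contribution and Organization

- **An exact trade-off for budget-blind scores.** For responses that are linear below one impression and flat above $M$, we give $r$ scores that preserve a fraction $\frac K{K+1}\rho_r(M)$ of the optimal lift, for all budgets and all $K$ at once (Theorem 1). No deterministic scores that treat identical pieces alike can guarantee more than $\rho_r(M)$, even if they are fitted to the corpus and the lists are deeper (Theorem 2).
- **A quadratic law for known budgets.** As $K\to\infty$, the optimal loss lies between $\tan^2\frac{\pi}{2r+4}$ and $4/(r+1)^2$ (Theorems 3 and 4). Smoothed click-through rates lose at least $1/(r+1)$, however they are tuned (Proposition 2).
- **The cost created by diffusion.** Without diffusion, one ranking is optimal for new uploads. With diffusion and no time decay, the best budget-blind guarantee lies between $\frac12L^{-1/(2r)}$ and $6L^{-1/(2r)}$, for every $K$ and market size (Theorem 5).

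Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 treats budget-blind scores. Section 5 treats known budgets and new content. Section 6 evaluates the bounds, and Section 7 concludes. Proofs are in Appendix A.

## 2. Literature Review

Lin et al. (2024) prove that CGPO is NP-hard and has a submodular objective, which yields a greedy $(1-1/e)$-approximation. Bai and Cardonha (2023) give a fully polynomial approximation scheme for the corresponding knapsack problem with concave piecewise-linear utilities. Both algorithms optimize over the full ground set. The losses we study come from restricted retrieval and persist with unlimited computation afterward.

The closest stream concerns test scores. Kleinberg and Raghu (2015) introduce selection by individual scores. Sekar et al. (2021) obtain constant-factor guarantees for a class of stochastic submodular objectives by scoring an item through a team of its own copies. In CGPO, that score amounts to a piece's response to an equal share of the budget. Lee et al. (2023) extend the approach to items with costs. Huang et al. (2024) study empirically how to merge given retrieval channels. We design the channels and determine how the optimal guarantee depends on their number. We know of no earlier exact trade-off of this kind.

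Our methods draw on convex approximation. The idea that round test shapes give second-order accuracy goes back to Dudley (1974) and Bronshteyn and Ivanov (1975). Diakonikolas and Yannakakis (2008) study small approximate convex Pareto sets, and Helfrich et al. (2024) study norm-based scalarizations. Omitting one of several points on a curved frontier is a standard lower-bound device (Nanongkai et al. 2010). The square-root frontier is a known hard case for piecewise-linear approximation (Magnanti and Stratila 2012). Our main addition is a family of scores and a frontier whose bounds coincide for every $r$ and $M$.

## 3. Score-Based Candidate Generation Model

### 3.1. Background: Response Curves of the P-BDM

A corpus $\mathcal V$ with at least $K$ pieces faces a market of size $m$ for $L$ periods. Piece $v$ has coefficients $p_v,q_v\ge0$ with $p_v+q_v\le1$, and real-valued initial adoption $A_{v,0}\in[0,m]$. The P-BDM is

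$$A_{v,t}=A_{v,t-1}+p_vmx_{v,t}+\frac{q_v}{m}A_{v,t-1}(m-A_{v,t-1}),\qquad 0\le x_{v,t}\le1-\frac{A_{v,t-1}}m. \tag{1}$$

The piece uses $m\sum_tx_{v,t}$ impressions. Its *response curve* $f_v(c)$ is the largest increase in $A_{v,L}$, relative to no promotion, that at most $c$ impressions can produce.

Let $\mathcal F$ be the class of continuous, concave, nondecreasing, eventually constant functions on $[0,\infty)$ that vanish at zero. The next fact is essentially the convexity result of Lin et al. (2024).

LEMMA 1 **(Response Curves)**. *Each $f_v$ belongs to $\mathcal F$ and is constant on $[mL,\infty)$. This remains true if $q_v$ decays over time.*

For a budget $C>0$ and $S\subseteq\mathcal V$, define

$$\mathrm{OPT}(S)=\max\Big\{\sum_{v\in U}f_v(c_v):\ U\subseteq S,\ |U|\le K,\ c_v\ge0,\ \sum_{v\in U}c_v\le C\Big\}.$$

We call a feasible pair $(U,\boldsymbol c)$ a *plan* and its value the *lift*. The CGPO optimum is $\mathrm{OPT}(\mathcal V)$ plus the adoptions that occur without promotion. Our guarantees for lift therefore also hold for total adoptions. Our impossibility results concern lift, which equals total adoptions in Theorem 5.

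### 3.2. Ranked Lists

A *score* deterministically assigns a number to a piece from that piece's own data, so identical pieces receive equal scores. Its *list* consists of the $K$ highest-scoring pieces, with ties broken by a fixed indexing of the corpus. The *shortlist* $S$ is the union of $r$ lists.

A system of scores has *guarantee* $\rho$ on a class of instances if $\mathrm{OPT}(S)\ge\rho\,\mathrm{OPT}(\mathcal V)$ throughout the class. It is *budget-blind* if the scores do not depend on $C$. The three retrieval benchmarks of Lin et al. (2024) are budget-blind with $r=1$.

Our hard instances mostly use *ramps*. The ramp of size $n$ and height $H$ is the curve $H\min\{c/n,1\}$. Any finite family of ramps with sizes below $mL$ arises from (1), after all heights are multiplied by a common factor. When $L=1$, size $m$ is also allowed (Section A.1).

## 4. Optimizing Budget-Blind Rankings

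Fix $M>1$. Let $\mathcal F_M$ consist of the curves in $\mathcal F$ that are linear on $[0,1]$ and constant on $[M,\infty)$. Every P-BDM curve belongs to $\mathcal F_{mL}$ once a fraction of a single impression is valued proportionally. Theorem 1 also gives a version that leaves the curves unchanged.

### 4.1. What the Shortlist Reveals

We begin with a form of standard Lagrangian rounding (compare Caprara et al. 2000). A *price line* is a function $\ell(c)=\lambda+\theta c$ with $\lambda,\theta\ge0$. Here $\lambda$ prices a candidate slot and $\theta$ prices an impression.

LEMMA 2 **(Price Certificate)**. *Let $S$ contain at least $K$ pieces with curves in $\mathcal F$. There are a price line $\ell$ and numbers $e_v\ge0$ for $v\in S$, at most $K-1$ of them nonzero, such that $f_v\le\ell+e_v$ for all $v\in S$ and*

$$D:=K\lambda+C\theta+\sum_{v\in S}e_v\le\frac{K+1}K\,\mathrm{OPT}(S).$$

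Suppose the scores have the form $\sigma_j(v)=\sup_{c\in I}f_v(c)/N_j(c)$, with $N_j>0$ on an interval $I$. Apply Lemma 2 to the shortlist. Each list has $K$ members, so one of them lies below $\ell$. That member scores at least as high as every unretrieved piece. Hence

$$f_v(c)\le\min_j\Big[N_j(c)\,\sup_{z\in I}\frac{\ell(z)}{N_j(z)}\Big]\qquad\text{for all }v\notin S,\ c\in I. \tag{2}$$

The design problem is to choose denominators that keep the right side close to $\ell(c)$ for every price line.

### 4.2. The Scores

Set $\tau=\operatorname{arccosh}\sqrt M$ and $\delta=\tau/r$, so that $\rho_r(M)=1/\cosh\delta$. For $j=1,\dots,r$, define

$$\sigma_j(v)=\max_{1\le c\le M}\frac{f_v(c)}{\sqrt{c(c-1)+\beta_j(M-c)}},\qquad \beta_j=\frac{\cosh((2j-1)\delta)}{\cosh((2r-2j+1)\delta)}. \tag{3}$$

These scores depend on neither $K$, $C$, nor the rest of the corpus.

THEOREM 1 **(Achievability)**. *For every corpus with curves in $\mathcal F_M$, every $K$, and every $C$, the scores (3) satisfy*

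$$\mathrm{OPT}(S)\ge\frac K{K+1}\,\rho_r(M)\,\mathrm{OPT}(\mathcal V).$$

*Without linearity on $[0,1]$, the same bound holds against every plan that gives each promoted piece at least one impression.*

The proof uses a family of denominators indexed by $s\in[-\tau,\tau]$. Each allocation and price line have an ideal index $s^*$ at which (2) loses nothing. Using index $s$ instead loses a factor of at most $\cosh(s-s^*)$. The scores (3) place an index within $\delta$ of every possible $s^*$.

### 4.3. A Matching Limit

THEOREM 2 **(Optimality)**. *Fix $r$, $M>1$, and integers $d\ge K$. There is a corpus of ramps in $\mathcal F_M$ with the following property. For any $r$ budget-blind scores, even scores fitted to this corpus, some budget makes the union $S$ of their top-$d$ lists satisfy*

$$\mathrm{OPT}(S)\le\rho_r(M)\,\mathrm{OPT}(\mathcal V).$$

*The corpus is a P-BDM instance if $M<mL$, or if $L=1$ and $M=m$.*

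For illustration, take $M=4$ and $r=2$. The hard corpus has three types, with sizes $1,2,4$ and heights proportional to $\sqrt3,\sqrt8,\sqrt{12}$. Two lists must miss a type. Whichever they miss, some budget leaves only a fraction $\sqrt{2/3}=\rho_2(4)$ of the lift.

By Theorems 1 and 2, the least number of lists whose limiting guarantee as $K\to\infty$ reaches $1-\varepsilon$ is exactly

$$\left\lceil\frac{\operatorname{arccosh}\sqrt M}{\operatorname{arccosh}(1/(1-\varepsilon))}\right\rceil.$$

For large $M$ and small $\varepsilon$, this is about $\ln(4M)/\sqrt{8\varepsilon}$.

For very small pools, simpler scores are useful.

PROPOSITION 1 **(Point Scores)**. *On $\mathcal F_M$, the scores $f_v(M^{(2j-1)/(2r)})$, $j=1,\dots,r$, guarantee $M^{-1/(2r)}$ for every $K$. This is optimal among budget-blind scores when $K=1$ or $r=1$.*

The case $K=1$ shows that Theorem 1 needs some correction for finite $K$.

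## 5. Known Budgets and New Content

### 5.1. Scores That Use the Budget

Knowing $C/K$ removes the dependence on $M$. Let $B=\lfloor(r+1)^2/4\rfloor$, and use the $r$ scores

$$\sigma_b(v)=\max_{c\ge0}\frac{f_v(c)}{\sqrt{c^2+(bC/K)^2}},\qquad b\in\Big\{\frac{j^2}B,\ \frac B{j^2}:\ 1\le j\le\lceil r/2\rceil\Big\}. \tag{4}$$

THEOREM 3 **(Known Budget)**. *On all of $\mathcal F$, the scores (4) guarantee*

$$\frac K{K+1}\cdot\frac B{B+1}\ \ge\ \frac K{K+1}\Big(1-\frac4{(r+1)^2}\Big).$$

THEOREM 4 **(Quadratic Loss)**. *Let $\phi=\pi/(2r+4)$. No $r$ scores, even scores that use $K$ and $C$, guarantee more than $\frac{K+1}K(1-\tan^2\phi)$. This holds on P-BDM instances whenever $mL>(C/K)\cot^2\phi$.*

Thus, if $K\to\infty$ and then $r\to\infty$, the optimal loss lies between $(\pi^2/4-o(1))/r^2$ and $4/r^2$.

The square roots in (4) matter. A more familiar choice is a *smoothed click-through rate*,

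$$\sup_{c>0}\frac{f_v(c)}{1-\alpha+\alpha cK/C},\qquad\alpha\in[0,1].$$

At $\alpha=1$, this ranks by lift per impression. At $\alpha=0$, it ranks by total potential, which for $L=1$ is the attractiveness score of Lin et al. (2024).

PROPOSITION 2 **(Smoothed Rates)**. *For every $K$, no $r$ smoothed click-through rates guarantee more than $r/(r+1)$ on $\mathcal F$.*

### 5.2. The Role of Diffusion

The ramps above differ in their remaining audiences. To isolate diffusion, suppose that every piece is *new*, meaning $A_{v,0}=0$. If every $q_v$ is zero, then

$$f_v(c)=\min\{p_vc,\ m(1-(1-p_v)^L)\}.$$

This is nondecreasing in $p_v$ at every $c$, so one list sorted by $p_v$ is optimal for all $K$ and $C$. Diffusion destroys this common ordering.

THEOREM 5 **(New Content)**. *Consider corpora of new pieces under (1), with unmodified response curves. For all $m,L,K,r$, the best budget-blind guarantee for total adoptions lies between $\frac12L^{-1/(2r)}$ and $6L^{-1/(2r)}$.*

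Up to constant factors, the planning horizon now plays the role of $M$, and the market size drops out.

## 6. Numerical Results

Table 1 evaluates the bounds for $m=10{,}000$ and $L=13$, the simulation scale of Lin et al. (2024), with $M=mL$. The entries are worst-case bounds in the limit $K\to\infty$ and use no platform data. At their pool size $K=50$, Theorems 1 and 3 lose a further factor of $50/51$.

**Table 1. Fraction of the optimal lift preserved by $r$ lists**

| $r$ | 1 | 2 | 5 | 10 | 20 | 50 |
|---|---|---|---|---|---|---|
| Budget-blind, optimal | 0.003 | 0.074 | 0.500 | 0.817 | 0.948 | 0.991 |
| Budget-blind, point scores | 0.003 | 0.053 | 0.308 | 0.555 | 0.745 | 0.889 |
| Known budget, scores (4), at least | 0.500 | 0.667 | 0.900 | 0.968 | 0.991 | 0.998 |
| Known budget, smoothed rates on $\mathcal F$, at most | 0.500 | 0.667 | 0.833 | 0.909 | 0.952 | 0.980 |

A limiting guarantee of 95% takes exactly 21 budget-blind lists, whereas the bound for point scores needs 115. With a known budget, 8 lists suffice.

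## 7. Conclusion

For responses in $\mathcal F_M$ and large candidate pools, $r$ deterministic budget-blind rankings can preserve exactly the worst-case fraction $\rho_r(M)$ of the lift. Knowing the budget removes the dependence on $M$ but leaves a loss of order $1/r^2$.

We have not determined the exact budget-blind guarantee for finite $K\ge2$ and $r\ge2$, nor the leading constant for known budgets. Randomized scores also lie outside our analysis.

## Appendix A: Proofs and Supplements

### A.1. Proofs and Supplements in Section 3

*Proof of Lemma 1:* Write $a_t=A_t/m$ and extend the dynamics to all $x_t\ge0$ by $a_t=\psi(a_{t-1},x_t)$, where

$$\psi(a,x)=a+p\min\{x,1-a\}+qa(1-a)=(1-p)a+qa(1-a)+p\min\{a+x,1\}.$$

This map is continuous, jointly concave, and takes $[0,1]\times[0,\infty)$ into $[0,1]$. It is nondecreasing in $a$ because $1-p+q(1-2a)\ge1-p-q\ge0$. By induction, $a_L$ is continuous and concave in $\boldsymbol x$.

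Truncating $x_t$ at $1-a_{t-1}$ gives a feasible policy with the same path and no greater cost. Hence, up to an additive constant, $f(c)$ is the maximum of $ma_L$ over $\{\boldsymbol x\ge0:m\sum_tx_t\le c\}$. This maximum is continuous, concave, and nondecreasing in $c$. No feasible policy uses more than $mL$ impressions. The argument is unchanged if $q$ varies within $[0,1-p]$ over time. □

**Realizing ramps.** If $q=0$, each impression yields $p$ adoptions. The most impressions are used by promoting to every non-adopter in each period. Thus

$$f(c)=p\min\Big\{c,\ (m-A_0)\sum_{t=0}^{L-1}(1-p)^t\Big\}.$$

The sum tends to $L$ as $p\to0$, and it equals $1$ when $L=1$. Given finitely many ramps of the sizes allowed in Section 3.2, scale their slopes by a small common factor and solve for each $A_0\in[0,m]$. Common scaling preserves all ratios.

The impossibility proofs use two observations.

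**(O1)** Suppose a corpus has $r+1$ types, each with $d$ identical, consecutively indexed copies. Then every top-$d$ list consists of one type, so $r$ lists miss some type entirely.

**(O2)** If every curve in $S$ lies below a price line $\ell$, then $\mathrm{OPT}(S)\le K\ell(C/K)$. A ramp of size $n$ and height $H$ lies below $\ell$ whenever $H\le\ell(n)$.

### A.2. Proofs and Supplements in Section 4

*Proof of Lemma 2:* Choose $\bar c$ beyond which all curves in $S$ are constant. For $\theta\ge0$, let $h_v(\theta)=\max_{c\ge0}[f_v(c)-\theta c]\ge0$, and define

$$D(\theta)=\max\Big\{\sum_{v\in U}f_v(c_v)+\theta\Big(C-\sum_{v\in U}c_v\Big):\ U\subseteq S,\ |U|=K,\ \boldsymbol c\in[0,\bar c]^U\Big\}.$$

A pair is a maximizer exactly when $U$ collects $K$ largest values of $h_v(\theta)$ and each $c_v$ attains $h_v(\theta)$.

The function $D$ is continuous, convex, and at least $\theta C$. Fix a minimizer $\theta$. Let $\lambda$ be the $K$th largest $h_v(\theta)$, and put $e_v=(h_v(\theta)-\lambda)^+$. Then $f_v\le\ell+e_v$, at most $K-1$ of the $e_v$ are nonzero, and $D(\theta)=K\lambda+C\theta+\sum_v e_v$.

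The right and left derivatives of a maximum of affine functions over a compact set are the largest and smallest slopes among the maximizers. Therefore some maximizer spends at most $C$. If $\theta=0$, this is a plan of value $D(0)$, and we are done.

If $\theta>0$, another maximizer spends at least $C$. Move from the first to the second by changing the allocations of common pieces one at a time, and then exchanging the other pieces one pair at a time. All exchanged pieces have $h_v(\theta)=\lambda$, so every intermediate pair is a maximizer. Some two consecutive pairs have spending that brackets $C$.

Extend their allocation vectors by zero, and take the convex combination that spends exactly $C$. It uses at most $K+1$ pieces. Each maximizer has lift $D(\theta)+\theta(\text{spending}-C)$, so by concavity the combination has lift at least $D(\theta)$. If it uses $K+1$ pieces, discard the least valuable one. At least a fraction $K/(K+1)$ of the lift remains. □

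Theorems 1 and 2 use the same coordinates. Put $c_\pm=e^{\pm\tau}\cosh\tau$ and

$$X(c)=e^{\tau/2}(c-c_-),\qquad Y(c)=e^{-\tau/2}(c_+-c).$$

LEMMA 3 **(Coordinates)**.

*(i) On $[1,M]$, both $X$ and $Y$ are positive, and $X/Y$ increases from $e^{-\tau}$ to $e^\tau$.*

*(ii) The nonzero price lines are exactly the functions $\xi X+\eta Y$ with $\xi,\eta>0$ and $|\ln(\xi/\eta)|\le\tau$.*

*(iii) For every real $s$,*

$$e^{-s}X^2+e^sY^2=2\cosh(\tau-s)\,c(c-1)+2\cosh(\tau+s)\,(M-c).$$

*Proof of Lemma 3:* Since $M=\cosh^2\tau$,

$$1-c_-=e^{-\tau}\sinh\tau,\qquad c_+-1=e^\tau\sinh\tau,\qquad M-c_-=c_+-M=\cosh\tau\sinh\tau.$$

These identities give (i).

The functions $X,Y$ form a basis of the affine functions. The line $\xi X+\eta Y$ has slope $\xi e^{\tau/2}-\eta e^{-\tau/2}$ and intercept $(\eta e^{\tau/2}-\xi e^{-\tau/2})\cosh\tau$. Both are nonnegative exactly when $\xi\ge e^{-\tau}\eta$ and $\eta\ge e^{-\tau}\xi$. As $\tau>0$, this gives (ii).

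Both sides of (iii) expand to $2\cosh(\tau-s)c^2-4\cosh\tau\cosh s\cdot c+2M\cosh(\tau+s)$. □

*Proof of Theorem 1:* Let $s_j=-\tau+(2j-1)\delta$ and $N_j=(e^{-s_j}X^2+e^{s_j}Y^2)^{1/2}$. By Lemma 3(iii), $N_j$ is a positive multiple of the denominator in (3), so it produces the same list. Take $\ell$, $e_v$, and $D$ from Lemma 2. We claim that

$$f_v(c)\le\ell(c)\cosh\delta\qquad\text{for all }v\notin S,\ c\in[1,M]. \tag{5}$$

If $\ell=0$, this follows from (2). Otherwise, write $\ell=\xi X+\eta Y$ and set $W_j=(e^{s_j}\xi^2+e^{-s_j}\eta^2)^{1/2}$. The Cauchy–Schwarz inequality gives $\ell\le W_jN_j$. By (2), $f_v(c)\le W_jN_j(c)$ for every $j$.

Fix $c$, and define $s^*$ by $e^{2s^*}=\eta X/(\xi Y)$. Lemma 3(i) and (ii) give $|s^*|\le\tau$. Lagrange's identity yields

$$\begin{aligned}
W_j^2N_j^2&=\ell^2+\big(e^{-s_j}\eta X-e^{s_j}\xi Y\big)^2\\
&=\ell^2+4\xi\eta XY\sinh^2(s_j-s^*)\\
&\le\ell^2\cosh^2(s_j-s^*),
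\end{aligned}$$

where the last step uses $4\xi\eta XY\le(\xi X+\eta Y)^2$. Some $j$ has $|s_j-s^*|\le\delta$, which proves (5).

Inequality (5) extends to $c>M$, since $f_v$ is constant there and $\ell$ is nondecreasing. If $f_v$ is linear on $[0,1]$, it also extends to $c<1$, since $c\,\ell(1)\le\ell(c)$. Under either version of the theorem, a comparison plan therefore has lift at most

$$\sum_{v\in U\cap S}\big(\ell(c_v)+e_v\big)+\cosh\delta\sum_{v\in U\setminus S}\ell(c_v)\le D\cosh\delta.$$

Lemma 2 completes the proof. □

*Proof of Theorem 2:* For $i=0,\dots,r$, let $t_i=-\tau+2i\delta$. By Lemma 3(i), there is $n_i\in[1,M]$ with $X(n_i)/Y(n_i)=e^{t_i}$. Let type $i$ be the ramp of size $n_i$ and height $H_i=\sqrt{X(n_i)Y(n_i)}$. The corpus has $d$ consecutive copies of each type.

By (O1), some type $i$ is missed. Set $C=Kn_i$, so that $\mathrm{OPT}(\mathcal V)\ge KH_i$. By Lemma 3(ii),

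$$\ell_i=\tfrac12\big(e^{-t_i/2}X+e^{t_i/2}Y\big)$$

is a price line. Since $X(n_k)=H_ke^{t_k/2}$ and $Y(n_k)=H_ke^{-t_k/2}$,

$$\ell_i(n_k)=H_k\cosh((k-i)\delta).$$

Every type $k\ne i$ thus lies below $\ell_i/\cosh\delta$. By (O2),

$$\mathrm{OPT}(S)\le\frac{K\ell_i(n_i)}{\cosh\delta}=\frac{KH_i}{\cosh\delta}.$$

Section A.1 realizes the corpus in the P-BDM. □

*Proof of Proposition 1:* Let $\omega=M^{-1/(2r)}$ and $z_j=M^{(2j-1)/(2r)}$. We show that each $c\ge0$ has an index $j$ for which

$$f_u(z_j)\ge f_v(z_j)\ \Longrightarrow\ f_u(c)\ge\omega f_v(c). \tag{6}$$

By the definition of $\mathcal F_M$, it suffices to consider $c\in[1,M]$. Choose $j$ with $\omega\le c/z_j\le1/\omega$. If $c\le z_j$, concavity and monotonicity give $f_u(c)\ge\omega f_u(z_j)\ge\omega f_v(c)$. If $c\ge z_j$, they give $f_u(c)\ge f_v(z_j)\ge\omega f_v(c)$.

Take an optimal plan and process its unretrieved pieces one at a time. For such a piece $v$, choose $j$ according to $c_v$. At most $K-1$ members of list $j$ are in the current plan. Replace $v$ by an unused member of that list, with the same allocation. By (6), the final plan retains a fraction $\omega$.

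For $K=1$, use ramps of size $n_i=M^{i/r}$ and height $\sqrt{n_i}$, for $i=0,\dots,r$. If type $i$ is missed and $C=n_i$, every other type yields at most $\omega\sqrt{n_i}$. For $r=1$, apply Theorem 2 with $\rho_1(M)=M^{-1/2}$. □

### A.3. Proofs and Supplements in Section 5

In the next three proofs, impressions are measured in units of $C/K$, so the budget is $K$.

*Proof of Theorem 3:* Let $k=\lceil r/2\rceil$. Then $B=k^2$ for odd $r$ and $B=k(k+1)$ for even $r$, so (4) has exactly $r$ distinct parameters.

Take the certificate of Lemma 2. Put $N_b(c)=(b+c^2/b)^{1/2}$ and $W_b=(\lambda^2/b+b\theta^2)^{1/2}$. The Cauchy–Schwarz inequality and (2) give $f_v(c)\le W_bN_b(c)$ for every $v\notin S$ and every $b$ in (4). Moreover,

$$W_b^2N_b(c)^2=\ell(c)^2+(b\theta-\lambda c/b)^2.$$

For fixed $y$, the function $z\mapsto\sqrt{z^2+y^2}-z$ is nonincreasing. Since $\ell(c)\ge2\sqrt{\lambda\theta c}$,

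$$W_bN_b(c)-\ell(c)\le b\theta+\lambda c/b-2\sqrt{\lambda\theta c}. \tag{7}$$

The intervals $[j(j-1)/B,\ j(j+1)/B]$, $1\le j\le k$, cover $[0,1]$. Hence each $g\in[0,1]$ has a parameter $b_0=j^2/B$ with $(b_0-g)^2/b_0\le1/B$. There are three cases.

- If $\theta=\lambda c=0$, the right side of (7) vanishes.
- If $\theta>0$ and $\lambda c\le\theta$, take $g=\sqrt{\lambda c/\theta}$ and $b=b_0$. The right side is $\theta(b_0-g)^2/b_0\le\theta/B$.
- If $\lambda c>\theta$, take $g=\sqrt{\theta/(\lambda c)}$ and $b=1/b_0$. The right side is $\lambda c(b_0-g)^2/b_0\le\lambda c/B$.

Thus $f_v(c)\le\ell(c)+(\theta+\lambda c)/B$ for $v\notin S$. Summing over an optimal plan gives

$$\mathrm{OPT}(\mathcal V)\le D+\frac{K\theta+K\lambda}B\le\Big(1+\frac1B\Big)D.$$

Lemma 2 and $B+1\ge(r+1)^2/4$ finish the proof. □

*Proof of Theorem 4:* For $i=1,\dots,r+1$, take $K$ consecutive copies of the ramp with size $\tan^2(i\phi)$ and height $\tan(i\phi)$. By (O1), some type $i$ is missed. It remains missed if pieces are appended to the corpus.

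Put $\psi=i\phi$ and $\psi_\pm=\psi\pm\phi\in[0,\pi/2]$. Define the price line

$$\ell(c)=\frac{\sin\psi_-\sin\psi_++c\cos\psi_-\cos\psi_+}{\sin2\psi}.$$

Then $\ell(1)=\cos2\phi/\sin2\psi$. For $0<z<\pi/2$, direct expansion gives

$$\ell(\tan^2z)-\tan z=\frac{\sin(z-\psi_-)\sin(z-\psi_+)}{\cos^2z\,\sin2\psi}. \tag{8}$$

So every type other than $i$ lies below $\ell$. Append $K$ filler ramps of size $\cot^2\psi$ and height $\ell(\cot^2\psi)$. By (O2), $\mathrm{OPT}(S)\le K\cos2\phi/\sin2\psi$.

Now fund $K\cos^2\psi$ copies of type $i$ and $K\sin^2\psi$ fillers, where a fractional copy receives that fraction of its size. This spends exactly $K$ and uses at most $K+1$ pieces. By (8) at $z=\psi$, the lift is

$$K\Big(\ell(1)+\frac{\sin^2\phi}{\sin2\psi}\Big)=\frac{K\cos^2\phi}{\sin2\psi}.$$

Discarding the least valuable piece, if necessary, retains a fraction $K/(K+1)$. The bound follows from $\cos2\phi/\cos^2\phi=1-\tan^2\phi$.

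The types and the $r+1$ possible fillers form a finite family with sizes at most $\cot^2\phi$. Section A.1 realizes them all with one scale factor, chosen before the scores are examined. □

*Proof of Proposition 2:* The $r$ parameters leave an empty open interval $(\alpha_-,\alpha_+)\subseteq[0,1]$ of length at least $1/(r+1)$. Fix a small $\varepsilon>0$, and take $K$ copies of each of three ramps.

- The ramp of size $1$ and height $1$ scores exactly $1$ in every list.
- The ramp of size $\varepsilon$ and height $1-\alpha_++2\varepsilon$ scores above $1$ whenever $\alpha\ge\alpha_+$.
- The ramp of size $1/\varepsilon$ and height $(\alpha_-+2\varepsilon)/\varepsilon$ scores above $1$ whenever $\alpha\le\alpha_-$.

The first type is never retrieved, although it yields lift $K$. The other two lie below the line $1-\alpha_++2\varepsilon+(\alpha_-+2\varepsilon)c$. By (O2), the ratio is at most $r/(r+1)+4\varepsilon$. Let $\varepsilon\to0$. □

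*Proof of Theorem 5:* Measure impressions and adoptions in units of $m$, and put $\omega=L^{-1/(2r)}$. Define the linearized response

$$g_v(c)=\max\Big\{p_v\sum_{t=1}^L(1+q_v)^{L-t}u_t:\ \boldsymbol u\in[0,1]^L,\ \sum_tu_t\le c\Big\}.$$

It has slope $p_v(1+q_v)^{L-t}$ on $[t-1,t]$. It is therefore concave, linear on $[0,1]$, and constant beyond $L$. We first show that

$$\frac{g_v}{1+g_v}\le f_v\le\min\{g_v,1\}. \tag{9}$$

The upper bound follows from $a_t\le(1+q)a_{t-1}+px_t$, together with $a_0=0$, $x_t\le1$, and $a_t\le1$.

For the lower bound, take a maximizing $\boldsymbol u$ and use the feasible policy $x_t=u_t(1-a_{t-1})$. Then

$$1-a_t=(1-a_{t-1})(1-pu_t-qa_{t-1}).$$

If some $a_t=1$, the bound is immediate. Otherwise, the odds $o_t=a_t/(1-a_t)$ satisfy

$$1+o_t\ge(1+o_{t-1})(1+pu_t+qa_{t-1})\ge1+(1+q)o_{t-1}+pu_t.$$

Hence $o_L\ge g(c)$, which proves (9).

*Achievability.* Rank by $g_v(L^{(2j-1)/(2r)})$, and make the replacements from the proof of Proposition 1. Each replacement of $v$ by $u$ has $g_u(c_v)\ge\omega g_v(c_v)$. By (9),

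$$f_u(c_v)\ge\tfrac12\min\{g_u(c_v),1\}\ge\tfrac\omega2f_v(c_v).$$

*Impossibility.* For $k=0,\dots,r$, take $K$ consecutive copies of the new piece with

$$n_k=L^{k/r},\qquad q_k=\frac1{2n_k},\qquad p_k=\frac{\kappa}{\sqrt{n_k}}(1+q_k)^{1-L},\qquad\text{where }\kappa=\frac1{6\sqrt L}.$$

These parameters satisfy $p_k+q_k\le1$. At $s\in[0,L)$, the right slope of $g_k$ is $\kappa n_k^{-1/2}(1+q_k)^{-\lfloor s\rfloor}$. The geometric series sums to at most $2n_k+1\le3n_k$, so

$$g_k(c)\le\kappa\min\{c/\sqrt{n_k},\ 3\sqrt{n_k}\}.$$

By (O1), some type $i$ is missed. Set $C=Kn_i$. Every other type lies below the line $\kappa\omega(3\sqrt{n_i}+c/\sqrt{n_i})$. By (O2), $\mathrm{OPT}(S)\le4K\kappa\omega\sqrt{n_i}$.

On the other hand, $(1+q_i)^{-\lfloor s\rfloor}\ge1-q_is$. Integrating over $[0,n_i]$ gives $g_i(n_i)\ge\frac34\kappa\sqrt{n_i}$. This lower bound is at most $1/8$, so (9) gives $f_i(n_i)\ge\frac23\kappa\sqrt{n_i}$. Hence $\mathrm{OPT}(\mathcal V)\ge\frac23K\kappa\sqrt{n_i}$, and the ratio is at most $6\omega$. □
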